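# INSTANCE-WISE LOWER BOUNDS FOR A DYNAMICAL SYSTEM METHOD FOR THE SPLIT CONVEX FEASIBILITY PROBLEM

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tan, Hu, Zhu and Fang proved that their continuous CQ-method converges exponentially under bounded linear regularity. We study how far this can be improved on each individual consistent problem, for trajectories starting in $C$. For step sizes $\gamma\le 1/\|A\|^2$, the ratio of the infeasibility to the distance from the solution set never increases, and its limit gives the exact exponent of the trajectory. Consequently the regularity constant determines the worst exponent on every problem. A truncated version holds for all $\gamma<2/\|A\|^2$. If regularity fails and the solution set is polyhedral, a relatively open set of initial points gives subexponential convergence. For semialgebraic sets and a unique solution, we find the exact polynomial order. In contrast, we construct a planar problem on which every trajectory converges exponentially although no Hölder error bound holds.

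*2020 Mathematics Subject Classification.* Primary: 65K10, 90C25; Secondary: 34D05, 47H09.

*Key words and phrases.* Split convex feasibility problem, dynamical system, CQ-algorithm, bounded linear regularity, lower bound.

## 1. Introduction.

Given nonempty closed convex sets $C\subset\mathbb R^n$, $Q\subset\mathbb R^m$ and a matrix $A\in\mathbb R^{m\times n}$, the split convex feasibility problem (SCFP) of Censor and Elfving [10] asks for a point of
$$\Lambda=\{x\in C: Ax\in Q\}.\tag{1}$$
The standard method for it is Byrne's CQ-algorithm [9],
$$x_{k+1}=P_C[x_k-\gamma A^T(I-P_Q)Ax_k],\qquad 0<\gamma<2/L,\quad L=\|A\|^2.\tag{2}$$
Wang et al. [20] proved linear convergence under bounded linear regularity, that is, under an error bound $\operatorname{dist}(x,\Lambda)\le\kappa\operatorname{dist}(Ax,Q)$ on each bounded subset of $C$.

Continuous-time gradient projection and fixed point methods were studied in [5, 7]. For SCFP, Tan, Hu, Zhu and Fang [19] proposed the system
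$$\dot x(t)=\lambda\{P_C[x(t)-\gamma A^T(I-P_Q)Ax(t)]-x(t)\},\qquad\lambda>0.\tag{3}$$
They proved that its trajectories converge, with fixed point residual $o(1/\sqrt t)$. Under bounded linear regularity they also showed that, for a trajectory starting in $C$, the distance to $\Lambda$ eventually decays with exponent at least $\lambda\gamma(2-\gamma L)/(2\kappa^2)$ [19, Theorem 3.5].

Some converses are known for discrete methods. Necoara, Nesterov and Glineur [16] derived quadratic growth from a uniform one-step contraction of the projected gradient method. The work closest to ours is that of Luke, Teboulle and Thao [15]. They showed that alternating projections can have a linear rate common to all nearby initial points only under local linear regularity. For two subspaces the exact rate is due to Kayalar and Weinert [13]. Hölder error bounds give polynomial upper bounds [6, 11], and Ochiai, Sekiguchi and Waki [17] found exact polynomial rates for alternating projections between a semialgebraic convex set and a line.

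We ask how far the exponent and the hypothesis of [19, Theorem 3.5] can be improved on a *given* problem. For $x\in C\setminus\Lambda$ put
$$q(x)=\gamma\,\frac{\operatorname{dist}^2(Ax,Q)}{\operatorname{dist}^2(x,\Lambda)}.\tag{4}$$
For consistent problems and initial points $x_0\in C\setminus\Lambda$, we prove the following.

**(a)** The quantity $\min\{1,q(x(t))\}$ is nonincreasing. If $q(x_0)\le1$, which is automatic when $\gamma\le1/L$, then
$$\operatorname{dist}(x(t),\Lambda)\ge\tfrac1{\sqrt2}\,e^{-\lambda q(x_0)t}\operatorname{dist}(x_0,\Lambda)\qquad\forall t\ge0,$$
and the exponent of the trajectory is exactly $\lambda\lim_{t\to\infty}q(x(t))$.

**(b)** Let $\gamma\le1/L$, and let $\kappa$ be the best regularity constant on a ball centered at a solution. On every problem, the infimum of the exponents over that ball equals $\lambda\gamma/\kappa^2$. The corresponding supremum of the asymptotic factors of (2) equals $1-\gamma/\kappa^2$.

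**(c)** If $\Lambda$ is polyhedral, then exponential convergence of every trajectory implies bounded linear regularity, even when no common exponent is assumed. If $C,Q$ are semialgebraic, the solution is unique and regularity fails, then the polynomial rate given by the best Hölder error bound is attained on a relatively open set of initial points.

**(d)** Both statements in (c) can fail when $\Lambda$ is a disc. Every trajectory may then converge exponentially although the error bound is worse than any prescribed modulus.

The ratio (4) plays the role of a Rayleigh quotient. Monotonicity of such quotients is classical for linear evolution equations [1] and known for gradient flows of homogeneous functionals [8]. Here there is no homogeneity, and (3) is in general not a Euclidean gradient flow. To our knowledge, the exact formulas in (a) and (b) are new for general convex sets, even for alternating projections.

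Section 2 collects the known facts that we use. Section 3 contains the lower bounds for system (3), and Section 4 treats the CQ-algorithm. Section 5 gives the counterexample in (d) and two further examples, and Section 6 concludes.

## 2. Preliminaries.

Throughout, $A\ne0$, $\emptyset\ne\Lambda\ne C$ and $0<\gamma<2/L$. We write
$$d(x)=\operatorname{dist}(x,\Lambda),\qquad F(x)=\frac\gamma2\operatorname{dist}^2(Ax,Q),\qquad v(x)=P_C(x-\nabla F(x))-x.$$
The function $F$ is convex, with $\nabla F=\gamma A^T(I-P_Q)A$, and $I+v$ is nonexpansive [3, 19]. System (3) reads $\dot x=\lambda v(x)$. On $C\setminus\Lambda$, the function $q=2F/d^2$ is continuous and satisfies $0<q\le\gamma L$.

The variational characterization of $P_C$ gives
$$\langle v(x)+\nabla F(x),\,v(x)+u\rangle\le0\qquad\text{whenever }x-u\in C.\tag{5}$$
Taking $u=0$, we get
$$\langle\nabla F(x),v(x)\rangle\le-\|v(x)\|^2\qquad\forall x\in C.\tag{6}$$

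**Lemma 2.1.** (See [19, Section 3] and [7]) *For $x_0\in C$, system (3) has a unique solution on $[0,\infty)$ with $x(0)=x_0$. Moreover:*

(a) *$x(t)\in C$ for all $t$, and $x(t)$ converges to some $\bar x\in\Lambda$;*

(b) *$\|v(x(t))\|$ is nonincreasing, and so is $\|x(t)-z\|$ for each $z\in\Lambda$;*

(c) *$\frac{d}{dt}d^2(x(t))\le-2\lambda(2-\gamma L)F(x(t))$.*

**Remark 1.** Since $v$ is Lipschitz and vanishes on $\Lambda$, a trajectory starting outside $\Lambda$ never reaches it. Since $I+v$ is nonexpansive, the distance between two trajectories is nonincreasing. Hence $\bar x$ depends continuously on $x_0$.

**Definition 2.2.** A *region* is a set $D=\{x\in C:\|x-z\|\le r\}$ not contained in $\Lambda$, where $z\in\Lambda$ and $0<r<\infty$. Its *regularity constant* is
$$\kappa_D=\sup_{x\in D\setminus\Lambda}\frac{d(x)}{\operatorname{dist}(Ax,Q)}\in(0,\infty].$$
SCFP is *boundedly linearly regular* if $\kappa_D<\infty$ for every region $D$.

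This is equivalent to the definition in [19, 20]. By Lemma 2.1, regions are invariant under (3).

**Definition 2.3.** The *exponent* of $x_0\in C\setminus\Lambda$ is
$$\beta(x_0)=\liminf_{t\to\infty}\Big(-\frac1t\ln d(x(t))\Big).$$

Thus the conclusion of [19, Theorem 3.5] holds for $x_0$ exactly when $\beta(x_0)>0$.

**Lemma 2.4.** (See [12]) *Sets and functions defined from semialgebraic data by first-order formulas are semialgebraic. A semialgebraic function $g:(0,\ell_0)\to\mathbb R$ either vanishes near $0$ or satisfies $g(\ell)\sim c\ell^a$ as $\ell\downarrow0$, with $c\ne0$ and $a\in\mathbb Q$. In particular, if $g$ is bounded, it has a limit at $0$.*

## 3. Exact rates and lower bounds.

We first prove the inequality on which the lower bounds rest. For $z\in\Lambda$ and $\theta\in[0,1]$, set
$$W_{\theta,z}(x)=\theta\|x-z\|^2-2F(x).$$

**Lemma 3.1.** *Let $x\in C$, $h\in(0,1]$ and $e=v(x)+\theta(x-z)$. Then*
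$$W_{\theta,z}(x+hv(x))\ge(1-h\theta)^2W_{\theta,z}(x)+h(2-h\theta-h\gamma L)\|e\|^2.\tag{7}$$

*Proof.* Put $w=x-z$, $\alpha=1-h\theta\in[0,1]$ and $x^+=x+hv(x)$. Then $x^+-z=\alpha w+he$. The point $\alpha P_QAx+(1-\alpha)Az$ belongs to $Q$, and $Ax^+$ differs from it by $\alpha(I-P_Q)Ax+hAe$. Hence
$$2F(x^+)\le2\alpha^2F(x)+2\alpha h\langle\nabla F(x),e\rangle+h^2\gamma L\|e\|^2.$$
Subtracting this from $\theta\|\alpha w+he\|^2$ gives
$$W_{\theta,z}(x^+)\ge\alpha^2W_{\theta,z}(x)+2\alpha h\langle\theta w-\nabla F(x),e\rangle+h^2(\theta-\gamma L)\|e\|^2.$$
Since $x-\theta w\in C$, inequality (5) yields
$$\langle\theta w-\nabla F(x),e\rangle=\|e\|^2-\langle v(x)+\nabla F(x),e\rangle\ge\|e\|^2.$$
Finally, $2\alpha+h(\theta-\gamma L)=2-h\theta-h\gamma L$. ∎

Letting $h\downarrow0$ in the difference quotient, we see that every trajectory in $C$ satisfies
$$\frac d{dt}W_{\theta,z}(x(t))+2\lambda\theta W_{\theta,z}(x(t))\ge2\lambda\|v(x(t))+\theta(x(t)-z)\|^2.\tag{8}$$
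In particular, $e^{2\lambda\theta t}W_{\theta,z}(x(t))$ is nondecreasing. This determines the rate of each trajectory.

**Theorem 3.2.** *Let $x_0\in C\setminus\Lambda$. Then the following statements hold.*

(i) *$\min\{1,q(x(t))\}$ is nonincreasing. We denote its limit by $\mu=\mu(x_0)$.*

(ii) *If $q(x_0)\le1$, then $d(x(t))\ge\frac1{\sqrt2}e^{-\lambda q(x_0)t}d(x_0)$ for all $t\ge0$.*

(iii) *$\|x(t)-\bar x\|\le e^{-\lambda\mu t}\big(\|x_0-\bar x\|+\sqrt{\lambda tF(x_0)}\big)$ for all $t\ge0$.*

(iv) *$\min\{\lambda,\beta(x_0)\}=\lambda\mu$. If $q(x(s))\le1$ for some $s$, then $-\frac1t\ln d(x(t))\to\lambda\mu$.*

*Proof.* (i) For $\theta\in[0,1]$, we have $q(x)\le\theta$ if and only if $W_{\theta,z}(x)\ge0$ for all $z\in\Lambda$. By (8), once this property holds, it holds at all later times.

(ii) Let $\theta=q(x_0)>0$ and $z\in\Lambda$. Put $w=x(t)-z$, $v=v(x(t))$ and $H=\theta\|w\|^2-F(x(t))$. By (6) and (i),
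$$\lambda^{-1}\dot H+2\theta H\ge2\theta\langle w,v\rangle+\|v\|^2+2\theta^2\|w\|^2-2\theta F=\|v+\theta w\|^2+\theta W_{\theta,z}\ge0.$$
Also $H(0)\ge\theta d^2(x_0)-F(x_0)=\frac\theta2d^2(x_0)$. Therefore
$$\theta\|x(t)-z\|^2\ge H(t)\ge\tfrac\theta2e^{-2\lambda\theta t}d^2(x_0).$$
Minimizing over $z\in\Lambda$ proves (ii).

(iii) Let $s\ge t$ and $z=P_\Lambda x(s)$. Since $q(x(s))\ge\mu$, we have $W_{\mu,z}(x(s))\le0$. By (8), $W_{\mu,z}(x(t))\le0$ as well. Letting $s\to\infty$, we obtain
$$W_{\mu,\bar x}(x(t))\le0\qquad\forall t\ge0.\tag{9}$$
Put $\xi(t)=e^{\lambda\mu t}(x(t)-\bar x)$. Then (8) says that
$$\frac d{dt}\big[e^{2\lambda\mu t}W_{\mu,\bar x}(x(t))\big]\ge\frac2\lambda\|\dot\xi(t)\|^2.$$
Integrating, and using (9) and the Cauchy–Schwarz inequality, we get for $t>0$
$$\frac2{\lambda t}\|\xi(t)-\xi(0)\|^2\le-W_{\mu,\bar x}(x_0)\le2F(x_0).$$
This gives (iii).

(iv) By (iii), $\beta(x_0)\ge\lambda\mu$. If $q(x(s))>1$ for all $s$, then $\mu=1$ and we are done. Otherwise $q(x(s))$ is eventually at most $1$ and decreases to $\mu$. Applying (ii) from time $s$ gives $\limsup_{t\to\infty}(-\frac1t\ln d(x(t)))\le\lambda q(x(s))$. Now let $s\to\infty$. ∎

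The best exponent available on a given problem follows at once.

**Theorem 3.3.** *For every SCFP and every region $D$,*
$$\inf_{x_0\in D\setminus\Lambda}\min\{\lambda,\beta(x_0)\}=\lambda\min\{1,\gamma/\kappa_D^2\}.\tag{10}$$
*The infimum is unchanged if $x_0$ is restricted to a dense subset of $D\setminus\Lambda$. In particular:*

(i) *if $\gamma\le1/L$ or $\gamma<\kappa_D^2$, then $\inf_{D\setminus\Lambda}\beta=\lambda\gamma/\kappa_D^2$;*

(ii) *SCFP is boundedly linearly regular if and only if $\inf_{D\setminus\Lambda}\beta>0$ for every region $D$.*

*Proof.* We have $\inf_{D\setminus\Lambda}q=\gamma/\kappa_D^2$. Since $D$ is invariant, Theorem 3.2(i) gives
$$\min\{1,\gamma/\kappa_D^2\}\le\mu(x_0)\le\min\{1,q(x_0)\}\qquad\forall x_0\in D\setminus\Lambda.$$
Take infima, and use Theorem 3.2(iv) and the continuity of $q$. If $\gamma\le1/L$, then $q\le1$ and $\beta=\lambda\mu\le\lambda$, so the truncations have no effect. The remaining assertions follow from (10). ∎

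**Remark 2.** For $\gamma=1/L$, the exponent in the proof of [19, Theorem 3.5] can therefore be doubled, and on no problem can it be increased further over the whole region. The converse also holds point by point. If a single trajectory satisfies $d(x(t))=O(e^{-\beta_0t})$ with $0<\beta_0\le\lambda$, then $q(x_0)\ge\beta_0/\lambda$. In other words, its initial point satisfies the error bound $d(x_0)\le\sqrt{\lambda\gamma/\beta_0}\,\operatorname{dist}(Ax_0,Q)$.

Theorem 3.3 leaves open whether all exponents can be positive while their infimum is zero. To study this, we show that the exponents of trajectories with a given limit have a gap above zero.

Denote tangent cones, normal cones and polar cones by $T$, $N$ and $(\cdot)^\circ$. For $z\in\Lambda$, put
$$\mathcal T(z)=\{u\in T_C(z):Au\in T_Q(Az)\},$$
$$\sigma(z)=\inf\{\operatorname{dist}(Au,T_Q(Az)):u\in T_C(z)\cap\mathcal T(z)^\circ,\ \|u\|=1\},$$
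where $\inf\emptyset=\infty$.

**Lemma 3.4.** (a) *If $\Lambda$ is polyhedral, then $\sigma_*:=\inf_{z\in\Lambda}\sigma(z)>0$.*

(b) *Let $z\in\Lambda$, $\mu>0$ and $x_k=z+w_k\in C$, with $0\ne w_k\to0$. Suppose that*
$$2F(x_k)/\|w_k\|^2\to\mu\qquad\text{and}\qquad\|v(x_k)+\mu w_k\|=o(\|w_k\|).$$
*Then $\mu\ge\gamma\sigma(z)^2$.*

*Proof.* (a) Each $\sigma(z)$ is positive by compactness, because $\mathcal T(z)\cap\mathcal T(z)^\circ=\{0\}$.

Let $z$ lie in the relative interior of a face $G$ of $\Lambda$. A linear functional that attains its maximum over $C$ at $z$ is constant on $G$. Hence $N_C(z)\subset N_C(z')$ for all $z'\in G$. Likewise $N_Q(Az)\subset N_Q(Az')$. These cones and their polars are therefore constant on the relative interior of $G$. The relative interiors of the finitely many faces cover $\Lambda$, so $\sigma$ takes finitely many values.

(b) Put $r_k=(I-P_Q)Ax_k$ and $\nu_k=-v(x_k)-\gamma A^Tr_k$. Then
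$$r_k\in N_Q(P_QAx_k),\qquad\nu_k\in N_C(x_k+v(x_k)),$$
and both vectors are $O(\|w_k\|)$. Along a subsequence, $(w_k,r_k,\nu_k)/\|w_k\|\to(u,r,\nu)$. Normal cone mappings have closed graphs, so $r\in N_Q(Az)$ and $\nu\in N_C(z)$.

The hypothesis gives $\mu u=\nu+\gamma A^Tr$. Since $\mu>0$, it follows that $u\in\mathcal T(z)^\circ$. Also $u\in T_C(z)$ and $\|u\|=1$. Since $Q-Az\subset T_Q(Az)$, we conclude that
$$\sigma(z)\le\operatorname{dist}(Au,T_Q(Az))\le\|r\|=\sqrt{\mu/\gamma}.\qquad∎$$

**Theorem 3.5.** *Suppose that $\Lambda$ is polyhedral; the sets $C$ and $Q$ need not be. If SCFP is not boundedly linearly regular, then $\beta=0$ on a nonempty relatively open subset of $C$. Consequently, bounded linear regularity holds if and only if every trajectory starting in $C$ converges exponentially.*

*Proof.* Consider a trajectory with $0<\mu<1$. Put $w=x(t)-\bar x$ and $\bar q(t)=2F(x(t))/\|w\|^2$. By (9), $\mu\le\bar q(t)\le q(x(t))$, so $\bar q(t)\to\mu$.

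At a fixed large time $t$, apply (8) with $z=\bar x$ and the constant $\theta=\bar q(t)$. Since $W_{\theta,\bar x}=(\theta-\bar q)\|w\|^2$, we get
$$-\bar q\,'(t)\ge2\lambda\frac{\|v(x(t))+\bar q(t)w\|^2}{\|w\|^2}.$$
The right-hand side is therefore integrable at infinity, and it tends to zero along some sequence $t_k\to\infty$. Lemma 3.4 gives $\mu\ge\gamma\sigma_*^2$.

If regularity fails, the set
$$\{x_0\in C\setminus\Lambda:q(x_0)<\min\{1,\gamma\sigma_*^2\}\}$$
is nonempty and relatively open in $C$. For $x_0$ in this set, $\mu(x_0)\le q(x_0)$ forces $\mu(x_0)=0$, and hence $\beta(x_0)=0$. The other implication follows from Theorem 3.3. ∎

For semialgebraic problems with a unique solution, we can say exactly how slow these trajectories are. The proof follows a quotient adapted to the order of vanishing of $F$. The use of such quotients goes back to [14].

**Theorem 3.6.** *Let $C$ and $Q$ be semialgebraic, let $\Lambda$ be a single point, and suppose that bounded linear regularity fails. Then there is a least $p>1$ such that $d^p(x)=O(\operatorname{dist}(Ax,Q))$ for $x\in C$ near $\Lambda$. With $a=1/(2p-2)$, every trajectory starting in $C$ satisfies*
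$$d(x(t))=O(t^{-a}),\qquad\operatorname{dist}(Ax(t),Q)=O(t^{-1/2-a}),\qquad\|v(x(t))\|=O(t^{-1-a}).\tag{11}$$
*For all $x_0$ in a nonempty relatively open subset of $C$, each of the three quantities is also bounded below by a positive multiple of its stated rate, for all large $t$.*

*Proof.* After a translation, $\Lambda=\{0\}$. We proceed in three steps.

**Step 1: the sublevel sets.** The sets $K_\ell=\{x\in C:\operatorname{dist}(Ax,Q)\le\ell\}$ are compact, because they are sublevel sets of a closed convex function and $K_0=\{0\}$. The function $\rho(\ell)=\max_{x\in K_\ell}\|x\|$ is positive and semialgebraic, and it tends to $0$ as $\ell\downarrow0$. By Lemma 2.4, $\rho(\ell)\sim c\ell^{1/p}$ with $c>0$ and rational $p>0$. This $p$ is the least exponent in the statement, and $p>1$ because regularity fails.

Put $R(x)=\operatorname{dist}(Ax,Q)^{1/p}$, so that $F=\frac\gamma2R^{2p}$. Then
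$$\|x\|\le2cR(x)\qquad\text{for }x\in C\text{ with }R(x)\text{ small}.\tag{12}$$
For small $R>0$, the sets $S_R=R^{-1}K_{R^p}$ lie in a fixed ball. By Lemma 2.4, the functions $\operatorname{dist}(\cdot,S_R)$ converge pointwise as $R\downarrow0$. They are $1$-Lipschitz, so they converge uniformly on that ball. Hence, with $d_H$ the Hausdorff distance, the semialgebraic function
$$\Delta(R)=\sup\{d_H(S_{R'},S_{R''}):0<R',R''\le R\}$$
tends to $0$. By Lemma 2.4 again, there is $\varepsilon\in(0,2p-2)$ such that $\Delta(R)\le R^{2\varepsilon}$ for small $R$.

**Step 2: the quotient $\zeta=\|x\|/R(x)$ almost increases.** Let $x\in C$ satisfy $0<R=R(x)<R_*$ and $\zeta\ge c/4$, where $R_*$ is a sufficiently small constant. Put $\delta=R^\varepsilon$; we may assume $p\delta\le1/2$.

Since $x/R\in S_R$ and $d_H(S_R,S_{(1-\delta)R})\le\delta^2$, there is $x'\in C$ with
$$F(x')\le(1-\delta)^{2p}F(x),\qquad\|x'-(1-\delta)x\|\le R\delta^2.$$
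Let $u=(x-x')/\delta$. Then $\|u\|\le B:=(\zeta+\delta)R$. By convexity of $F$,
$$\langle\nabla F(x),u\rangle\ge\frac{1-(1-\delta)^{2p}}{\delta}F(x)\ge P:=2p(1-p\delta)F(x).$$
Set $\theta=P/B^2$. For small $R_*$ we have $\theta\le16\gamma pc^{-2}R^{2p-2}\le\delta$, so $x-\theta u\in[x,x']\subset C$. Applying (5) to $\theta u$, with $v=v(x)$, gives
$$-\langle\nabla F(x),v\rangle\ge\|v\|^2-\theta B\|v\|+\theta^2B^2\ge\theta B\|v\|=\frac PB\|v\|.$$
Along a trajectory, $\lambda\langle\nabla F,v\rangle=2pF\dot R/R$. Together with (12), this yields
$$\|\dot x\|\le-\dot R\,\frac{\zeta+\delta}{1-p\delta}\le-\dot R\,(\zeta+M\delta),\qquad M=2+4pc.$$
Therefore
$$\dot\zeta\ge-\frac{\|\dot x\|}{R}-\frac{\zeta\dot R}{R}\ge MR^{\varepsilon-1}\dot R.\tag{13}$$

Decrease $R_*$ so that $MR_*^\varepsilon/\varepsilon\le c/4$, and consider
$$G=\{x_0\in C:0<R(x_0)<R_*,\ \|x_0\|>\tfrac c2R(x_0)\}.$$
This set is relatively open in $C$. It is nonempty, because it contains the points of maximal norm in $K_\ell$ for small $\ell$. By (6), $R(x(t))$ is nonincreasing. If $x_0\in G$, integration of (13) shows that $\zeta$ never reaches $c/4$. Thus
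$$q(x(t))\le K\,d^{2p-2}(x(t))\qquad\forall t\ge0,\qquad K=\gamma(4/c)^{2p}.\tag{14}$$

**Step 3: the rates.** By Lemma 2.1(c) and (12), every trajectory eventually satisfies $(d^2)'\le-c'(d^2)^p$ with some $c'>0$. This gives the first bound in (11). Since $F(x(t))$ and $\|v(x(t))\|$ are nonincreasing, Lemma 2.1(c) and (6) give
$$\lambda(2-\gamma L)\,tF(x(t))\le d^2(x(t/2)),\qquad\tfrac{\lambda t}2\|v(x(t))\|^2\le F(x(t/2)).$$
The other two bounds in (11) follow.

Now let $x_0\in G$. For large $t$, choose $s<t$ with $d(x(s))=2d(x(t))$. By (14), $q(x(s))\le1$. Theorem 3.2(ii), applied from time $s$, then gives $\lambda q(x(s))\,t\ge\frac12\ln2$. Combining this with (14), we obtain $d(x(t))\ge c_1t^{-a}$ with $c_1>0$.

The second lower bound follows from (12), since $pa=\frac12+a$. For the third, use (11) to choose $b>1$ such that $d(x(bt))\le\frac{c_1}2t^{-a}$ for large $t$. Then
$$\lambda(b-1)t\,\|v(x(t))\|\ge d(x(t))-d(x(bt))\ge\tfrac{c_1}2t^{-a}.\qquad∎$$

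**Remark 3.** Upper bounds of the type (11) are standard; see [6, 11]. What Theorem 3.6 adds is that they are attained on every problem satisfying its hypotheses.

## 4. Application to the CQ-algorithm.

Lemma 3.1 also applies to the explicit scheme of [19, Remark 4] with a constant step,
$$x_{k+1}=x_k+hv(x_k),\qquad h\in(0,1],\quad x_0\in C.\tag{15}$$
The case $h=1$ is algorithm (2). The iteration map is averaged and preserves $C$. Hence $x_k$ converges to some $\bar x\in\Lambda$, and $\|x_k-z\|$ is nonincreasing for each $z\in\Lambda$ [3]. We set $q=\infty$ on $\Lambda$ and
$$\theta_*=\min\{1,\,2/h-\gamma L\}>0.$$

**Theorem 4.1.** *For the sequence (15), the following statements hold.*

(i) *$\min\{\theta_*,q(x_k)\}$ is nonincreasing. We denote its limit by $\mu$.*

(ii) *If $\theta=q(x_0)<\theta_*$ and $\eta=2-h\theta-h\gamma L$, then*
$$d(x_k)\ge\frac{(1-h\theta)^k}{1+\sqrt{h\theta k/\eta}}\,d(x_0)\qquad\forall k\ge0.$$

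(iii) *$\limsup_k d(x_k)^{1/k}\le1-h\mu$. If $\mu<\theta_*$, then $d(x_k)^{1/k}\to1-h\mu$.*

*Proof.* For any $\theta\in[0,\theta_*)$, both $\alpha=1-h\theta$ and $\eta=2-h\theta-h\gamma L$ are positive. Fix $z\in\Lambda$ and put $\xi_k=\alpha^{-k}(x_k-z)$. Dividing (7) at $x_j$ by $\alpha^{2j+2}$ and summing gives, for $k\ge1$,
$$\alpha^{-2k}W_{\theta,z}(x_k)-W_{\theta,z}(x_0)\ge\frac\eta h\sum_{j<k}\|\xi_{j+1}-\xi_j\|^2\ge\frac\eta{hk}\|\xi_k-\xi_0\|^2.\tag{16}$$

Suppose that $\theta=q(x_0)<\theta_*$. Then $W_{\theta,z}(x_0)\ge0$, so the left-hand side of (16) is at most $\theta\|\xi_k\|^2$. Hence
$$d(x_0)\le\|\xi_0\|\le\big(1+\sqrt{h\theta k/\eta}\,\big)\|\xi_k\|$$
for every $z\in\Lambda$, which proves (ii). In particular $x_k\notin\Lambda$. Moreover, (16) gives $W_{\theta,z}(x_k)\ge0$ for all $z$, so $q(x_k)\le\theta$. Applying this from each iterate proves (i).

The upper bound in (iii) is trivial if $\mu=0$. Otherwise take $0\le\theta<\mu$ and $z=P_\Lambda x_k$. Then $W_{\theta,z}(x_k)\le0$, and (16) gives
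$$\alpha^{-k}d(x_k)\le\|x_0-P_\Lambda x_k\|+\sqrt{2hkF(x_0)/\eta}=O(\sqrt k).$$
Now let $\theta\uparrow\mu$. If $\mu<\theta_*$, the matching lower bound follows by applying (ii) from $x_j$ and letting $j\to\infty$. ∎

**Theorem 4.2.** *Consider algorithm (2) with $\gamma\le1/L$. The limit $\varrho(x_0)=\lim_kd(x_k)^{1/k}$ exists for every $x_0\in C$, and*
$$\sup_{x_0\in D\setminus\Lambda}\varrho(x_0)=1-\gamma/\kappa_D^2\qquad\text{for every region }D.$$
*If $\Lambda$ is polyhedral, then bounded linear regularity holds if and only if $\varrho(x_0)<1$ for every $x_0\in C$.*

*Proof.* Here $h=\theta_*=1$, so Theorem 4.1(iii) gives $\varrho=1-\mu$, including when $\mu=1$. The formula follows from $\gamma/\kappa_D^2\le\mu\le q(x_0)$ on $D\setminus\Lambda$.

Suppose that $0<\mu<1$, and put $w_k=x_k-\bar x$. Using (7) in place of (8), the argument for (9) gives $W_{\mu,\bar x}(x_k)\le0$ for all $k$. Thus $\mu\le2F(x_k)/\|w_k\|^2\le q(x_k)\to\mu$. By (7),
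$$(2-\mu-\gamma L)\|v(x_k)+\mu w_k\|^2\le-W_{\mu,\bar x}(x_k)=o(\|w_k\|^2).$$
For polyhedral $\Lambda$, Lemma 3.4 gives $\mu\ge\gamma\sigma_*^2$, and we conclude as in Theorem 3.5. ∎

**Remark 4.** For $A=I$ and $\gamma=1$, algorithm (2) is the method of alternating projections. Its worst asymptotic factor on $D$ is therefore exactly $1-\kappa_D^{-2}$, for any two intersecting closed convex sets. For subspaces this is the squared cosine of the Friedrichs angle, in agreement with [13]. The qualitative consequence, that a common linear rate forces regularity, is due to [15].

## 5. Examples.

We now show that the hypotheses on $\Lambda$ in Theorems 3.5 and 3.6 cannot be dropped.

**Example 1.** Let $\mathbb S$ be the unit circle, and let $s:\mathbb S\to(0,1]$ be upper semicontinuous. Define
$$\varphi(x)=\sup_{y\in\mathbb S}s(y)\,(\langle y,x\rangle-1)_+,\qquad x\in\mathbb R^2,$$
and take
$$C=\mathbb R^2,\qquad Ax=(x,0)\in\mathbb R^3,\qquad Q=\operatorname{epi}\varphi.$$
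The function $\varphi$ is finite and convex, and it vanishes exactly on the closed unit disc. Hence $\Lambda$ is this disc. Also $L=1$.

**Theorem 5.1.** *In Example 1, the following statements hold for every $\gamma\in(0,2)$.*

(i) *Every trajectory starting outside $\Lambda$ converges to a point $z\in\mathbb S$, and its exponent is*
$$\beta=\lambda\gamma\,\frac{s(z)^2}{1+s(z)^2}>0.$$
*Every $z\in\mathbb S$ occurs as such a limit.*

(ii) *Let $\psi:(0,1]\to(0,1]$ be continuous and nondecreasing, with $\psi(0+)=0$. The function $s$ can be chosen so that*
$$\operatorname{dist}(Ax_j,Q)\le d(x_j)\,\psi(d(x_j))$$
*for a sequence $x_j\notin\Lambda$ converging to a point of $\Lambda$. In particular, bounded linear regularity fails.*

*Proof.* (i) For $y,z\in\mathbb S$ and $w\in\mathbb R^2$,
$$\langle y,z+w\rangle-1=\langle y,w\rangle-\tfrac12\|y-z\|^2.\tag{17}$$
So only points $y$ with $\|y-z\|^2<2\|w\|$ contribute to $\varphi(z+w)$. Write $s_0=s(z)$. By upper semicontinuity, as $w\to0$,
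$$s_0\langle z,w\rangle_+\le\varphi(z+w)\le s_0\langle z,w\rangle_++o(\|w\|).$$
It follows that
$$\operatorname{dist}(A(z+w),Q)=\frac{s_0}{\sqrt{1+s_0^2}}\langle z,w\rangle_++o(\|w\|).\tag{18}$$
Indeed, the lower bound holds because $Q$ lies in the half-space $\{(z+w',\tau):\tau\ge s_0\langle z,w'\rangle\}$. The upper bound comes from the point $(z+w',\varphi(z+w'))\in Q$ with
$$w'=w-\frac{s_0^2}{1+s_0^2}\langle z,w\rangle_+\,z.$$

Let $x(t)=z+w(t)\to z$ be a trajectory starting outside $\Lambda$. By Remark 1, $z\in\mathbb S$. For $y\in\Lambda$, Lemma 2.1(b) gives $\|x(t)-y\|\ge\|z-y\|$, that is,
$$\|w(t)\|^2+2\langle w(t),z-y\rangle\ge0.$$
Every cluster point of $w(t)/\|w(t)\|$ is therefore a unit outer normal to the disc at $z$, and so equals $z$. (This normality argument is taken from [4, 18].) Hence both $d(x(t))$ and $\langle z,w(t)\rangle$ are asymptotic to $\|w(t)\|$. By (18),
$$q(x(t))\to\frac{\gamma s_0^2}{1+s_0^2}<1,$$
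and Theorem 3.2(iv) gives the exponent.

For $y\in\mathbb S$, let $\Pi(y)$ be the limit of the trajectory starting at $2y$. The map $\Pi:\mathbb S\to\mathbb S$ is continuous by Remark 1, and $\|\Pi(y)-y\|\le1$ by Lemma 2.1(b). So $\Pi(y)\ne-y$ for all $y$. Thus $\Pi$ is homotopic to the identity, and hence is onto.

(ii) Fix $z_0\in\mathbb S$. Set $s(z_0)=1$ and $s(y)=\psi(\|y-z_0\|^2/32)$ for $y\ne z_0$. This function is positive and upper semicontinuous.

For $z\in\mathbb S$ with $\tau=\|z-z_0\|>0$, let $x=(1+\tau^2/8)z$, so that $d(x)=\tau^2/8$. By (17), only points $y$ with $\|y-z\|<\tau/2$ contribute to $\varphi(x)$. They satisfy $0<\|y-z_0\|<2\tau$, so $s(y)\le\psi(\tau^2/8)$. Therefore
$$\operatorname{dist}(Ax,Q)\le\varphi(x)\le d(x)\,\psi(d(x)).$$
It remains to let $z\to z_0$. ∎

**Remark 5.** With $\psi(r)=e^{-1/r}$, every trajectory converges exponentially, yet no Hölder error bound holds near $z_0$. With $\psi(r)=r^k$ for a positive integer $k$, the data are semialgebraic and every Hölder exponent $p$ is at least $k+1$, but there is still no slow trajectory. The gap between pointwise and uniform regularity used here is of the kind found by Bauschke, Borwein and Tseng [2].

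**Example 2.** Take $A=I$ and the sets of [19, Example 2],
$$C=\{x\in\mathbb R^2:x_1\ge x_2^2\},\qquad Q=\{y\in\mathbb R^2:y_1\le-y_2^2\}.$$
Then $\Lambda=\{0\}$. For $x\in C$ with $x_1\le1$, we have $\operatorname{dist}(x,Q)\ge x_1\ge\|x\|^2/2$. On the other hand, $\operatorname{dist}((\tau^2,\tau),Q)\le2\tau^2$. Thus $p=2$ in Theorem 3.6, and $\|(I-P_Q)Ax(t)\|$ has exact order $1/t$ on a relatively open set of initial points.

In particular, $\int_0^\infty\|(I-P_Q)Ax(t)\|\,dt=\infty$ for these points. So [19, Theorem 3.2(ii)] is false as printed. The Lyapunov argument given there proves it with the integrand squared.

**Example 3.** The truncations in Theorems 3.2 and 4.1 are necessary. Let $Q=\{0\}$ and $\gamma A^TA=\operatorname{diag}(a_1,a_2)$ with $0<a_2<a_1<2$. Start from a point with positive coordinates.

If $C=[0,\infty)\times\mathbb R$ and $a_2>1$, then (3) reads $\dot x_1=-\lambda x_1$, $\dot x_2=-\lambda a_2x_2$. Here $q(x(t))$ increases to $a_1$, while $\beta=\lambda$.

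If $C=\mathbb R^2$ and $a_2>2/h-a_1$, then $|1-ha_1|>|1-ha_2|$, and $q$ increases in the first step of (15).

In both cases $q(x_0)$ can be arbitrarily close to $a_2$.

## 6. Conclusion.

For $\gamma\le1/\|A\|^2$, one monotone ratio determines the exponent of every trajectory of system (3) starting in $C$, and also the asymptotic factor of every CQ sequence. The worst exponent on a region is $\lambda\gamma/\kappa_D^2$ on every consistent problem. Bounded linear regularity is necessary for exponential convergence of all trajectories when the solution set is polyhedral, but not when it is a disc. For semialgebraic problems with a unique solution and without this regularity, the best Hölder exponent gives the exact worst polynomial rate of system (3). We do not know whether this last statement extends to all polyhedral solution sets.
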